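# A Short Proof of the Error Bound for Securely Sampling Discrete Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differential Privacy (DP) can be enforced without a trusted curator if the noise is drawn inside a Secure Multi-Party Computation (MPC). Wei, Yu, Fan, Chen, and Wang (CCS 2023) gave a circuit that draws discrete Gaussian noise in this way. Their main theorem bounds the statistical distance between its output and independent discrete Gaussians, assuming uniform input bits and correct evaluation of the circuit.

We give a short, self-contained proof for the same circuit under the same assumptions. We compare one trial, counting rejection as an outcome, with an ideal trial. One induction on the number of trials then gives all three terms of the bound. The argument never computes the perturbed acceptance probability or the perturbed distribution of an accepted sample. It also slightly improves two of the three terms.

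## CCS CONCEPTS

• **Mathematics of computing** → **Probabilistic algorithms**; • **Security and privacy** → *Privacy-preserving protocols*.

## KEYWORDS

Discrete Gaussian; Rejection Sampling; Statistical Distance; Differential Privacy

## 1 INTRODUCTION

The privacy of a noise-adding mechanism depends on the distribution that its sampler really produces. In MPC the sampler is usually a fixed circuit, so it has a finite range, finite precision, and a fixed number of steps. Each restriction moves the output away from the intended distribution, and the total error must be charged to the privacy parameter $\delta$.

Wei et al. [12] account for this error in the case of discrete Gaussian noise. Their sampler runs $m$ rejection trials and keeps the first $n$ accepted values. Their main theorem [12, Theorem 4.4] bounds its error by three terms, one for each restriction. The proof follows the rounding error through the geometric sampler, the Laplace sampler, the acceptance bit, and the division by the acceptance probability. It then treats truncation and a shortage of accepted values separately.

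We replace this chain of estimates by one recursion. Call a trial *ideal* if it returns an exact, untruncated discrete Gaussian with probability $p$ and rejects otherwise. Suppose that a real trial is within distance $\eta$ of an ideal one, and let $d(n,m)$ be the error in collecting $n$ samples from $m$ independent real trials. Making only the first trial ideal gives

$$d(n,m)\le \eta+p\,d(n-1,m-1)+(1-p)\,d(n,m-1).$$

The function $n\eta/p+\Pr[\mathbf{Bin}(m,p)<n]$ satisfies this recursion with equality and bounds $d$ in the base cases, so it bounds $d$ everywhere. Substituting the value of $\eta$ gives the theorem. We use no lemma of [12] and no external result on the discrete Gaussian.

Section 2 fixes notation. Section 3 describes the sampler and the original bound. Section 4 contains the proof, and Section 5 derives the privacy guarantee. Section 6 discusses earlier work, and Section 7 concludes.

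## 2 PRELIMINARY

### 2.1 Statistical Distance

For distributions on a countable set, let

$$\mathrm{SD}(P,Q)=\tfrac12\sum_x|P(x)-Q(x)|=\max_S\big(P(S)-Q(S)\big).$$

This is a metric. We use two further properties, both immediate from the triangle inequality for the sum.

- **Processing.** Applying the same randomized map to two distributions does not increase their distance. In particular, replacing one independent input of an algorithm by an input at distance $\eta$ moves the output by at most $\eta$.
- **Mixing.** For $p\in[0,1]$,
$$\mathrm{SD}\big(pP+(1-p)Q,\ pP'+(1-p)Q'\big)\le p\,\mathrm{SD}(P,P')+(1-p)\,\mathrm{SD}(Q,Q').$$
In particular, conditioning on an event moves a distribution by at most the probability of the complementary event.

We write $P\times Q$ for a product distribution, $P^n$ for the $n$-fold product, and $\mathbf{Bin}(m,p)$ for a binomial variable. The symbol $\bot$ denotes rejection, and also the point mass on that outcome.

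### 2.2 Discrete Gaussian and Differential Privacy

**Definition 2.1 (Discrete Gaussian).** Fix $\sigma>0$ and put $\rho(x)=e^{-x^2/(2\sigma^2)}$. The distribution $\mathcal N_{\mathbb Z}$ gives each integer $x$ a probability proportional to $\rho(x)$. Its truncation $\mathcal N_{\mathbb Z,N}$ is obtained by conditioning on $|x|<N$.

**Definition 2.2 (Differential Privacy).** A mechanism $L$ is $(\epsilon,\delta)$-DP if $\Pr[L(D)\in S]\le e^\epsilon\Pr[L(D')\in S]+\delta$ for all neighboring datasets $D,D'$ and all sets $S$.

## 3 THE SAMPLER AND ITS ERROR BOUND

### 3.1 Sampling Model

We restate Algorithms 1–6 of [12]. As in the original theorem, the circuit receives independent uniform bits and is evaluated correctly. Providing these two guarantees is the task of the surrounding MPC protocol.

**Parameters.** Fix $\sigma>0$ and positive integers $n,m,\kappa,\mu$, and let $N=2^\kappa+1$. The sampler uses a scale $t$, an integer-valued function $g$, and a constant $r$:

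$$
\begin{array}{lllll}
\sigma\ge1: & c=\lfloor\sigma\rceil, & t=\sigma^2/c, & g(x)=(|x|-c)^2, & r=2\sigma^2;\\[2pt]
\sigma<1: & c=\lceil1/\sigma\rceil, & t=\sigma^2c, & g(x)=(c|x|-1)^2, & r=2\sigma^2c^2.
\end{array}
$$

Here $\lfloor\sigma\rceil$ is a nearest integer to $\sigma$. In either case, expanding the square gives

$$\frac{|x|}{t}+\frac{g(x)}{r}=\frac{x^2}{2\sigma^2}+\frac{\sigma^2}{2t^2}.\tag{1}$$

Let $l$ be the number of bits used for $g$, so that $0\le g(x)<2^l$ for all integers $|x|<N$. Put $q=e^{-1/t}$ and $C=\sum_{|x|<N}q^{|x|}$.

**Trials.** A trial draws a fair sign and $\kappa+l+1$ biased coins, all independent. The bias of a coin is its probability of being 1.

| Coin | Intended bias |
|---|---|
| $z$ | $1/C$ |
| $a_j$, for $0\le j<\kappa$ | $q^{2^j}/(1+q^{2^j})$ |
| $b_j$, for $0\le j<l$ | $e^{-2^j/r}$ |

It then takes two steps.

1. *Propose.* If $z=1$, set $s=0$. Otherwise set $s=\pm\big(1+\sum_j2^ja_j\big)$, using the fair sign.
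2. *Test.* Return $s$ if $b_j=1$ at every position $j$ where $g(s)$ has binary digit 1. Otherwise return $\bot$.

The circuit implements a coin of intended bias $\theta$ by testing whether a uniform $\mu$-bit integer is at most $\lfloor2^\mu\theta\rfloor$. The real bias is therefore within $2^{-\mu}$ of $\theta$. Following [12], $p_*>0$ denotes the probability that a trial accepts when all coins have exactly their intended biases.

**Output.** The sampler runs $m$ independent trials and returns the first $n$ accepted values. If fewer than $n$ trials accept, we allow any output. Let $\mathcal V$ be the output distribution.

### 3.2 Existing Analysis

Put $p'_*=p_*-(2\kappa+l+2)2^{-\mu}$. Theorem 4.4 of [12], which implicitly requires $p'_*>0$, states that

$$
\mathrm{SD}(\mathcal V,\mathcal N_{\mathbb Z}^n)\le
\underbrace{2ne^{-N^2/(2\sigma^2)}}_{\delta_t}
+\underbrace{\frac{n}{p'_*}(2\kappa+l+2)2^{-\mu}}_{\delta_b}
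+\underbrace{\Pr[\mathbf{Bin}(m,p'_*)<n]}_{\delta_r}.\tag{2}
$$

The proof in [12, Appendix B] is the simplest earlier proof of (2) that we know. Table 1 shows what becomes of each of its steps.

**Table 1: The steps of the original proof and their replacements. Equation numbers in the table refer to [12].**

| Step in [12] | In this paper |
|---|---|
| Exact geometric, Laplace, and acceptance distributions | One direct calculation |
| Gaussian tail bound, quoted from [3] | Proved in one line |
| Three error estimates for subcircuits, Eqs. (8)–(10) | A count of the coins |
| Lower bound on the perturbed acceptance probability | Not needed |
| Estimate of the normalized distribution of an accepted value | Not needed |
| Two product bounds and a failure estimate, Eqs. (7), (11), (12) | One induction |

## 4 OUR PROOF

### 4.1 Overview

Conditioning a real trial on acceptance produces a quotient whose numerator and denominator are both perturbed. We avoid this by keeping $\bot$ as an outcome. A trial is then simply a function of its sign and coins, and its rounding error is at most the sum of the errors of the coins (Section 4.2).

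Adding this error over all $m$ trials would not prove (2), because the sum grows with $m$ and $\delta_b$ does not. The induction in Section 4.3 pays for only $n/p_*$ trials, however large $m$ is.

### 4.2 One Trial

**Lemma 4.1.** *The output distribution of one trial of Section 3.1 is within distance*

$$\eta=(\kappa+l+1)2^{-\mu}+2p_*\rho(N)$$

*of $p_*\mathcal N_{\mathbb Z}+(1-p_*)\bot$.*

**Proof:** Replace the $\kappa+l+1$ coins, one at a time, by coins with the intended biases. By processing, this moves the output by at most $(\kappa+l+1)2^{-\mu}$.

Now $a_j$ has odds $q^{2^j}$, so $\sum_j2^ja_j$ takes each integer value $k\in[0,2^\kappa)$ with probability proportional to $q^k$. Hence $\Pr[s=x]$ is proportional to $q^{|x|}$ on $0<|x|<N$. These probabilities sum to $(C-1)/C$ and these weights sum to $C-1$. Thus $\Pr[s=x]=q^{|x|}/C$, which also holds at $x=0$.

Given $s=x$, the test passes with probability $e^{-g(x)/r}$, the product of $e^{-2^j/r}$ over the nonzero binary digits of $g(x)$. By (1), the trial returns each $|x|<N$ with probability

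$$\frac{q^{|x|}e^{-g(x)/r}}{C}=\frac{e^{-\sigma^2/(2t^2)}}{C}\,\rho(x).$$

These probabilities are proportional to $\rho(x)$ and sum to $p_*$, so the output distribution is $p_*\mathcal N_{\mathbb Z,N}+(1-p_*)\bot$.

By mixing, removing the truncation costs at most $p_*\Pr[|X|\ge N]$, where $X\sim\mathcal N_{\mathbb Z}$. Summing $\rho(N+k)\le\rho(N)\rho(k)$ over $k\ge0$ gives $\Pr[X\ge N]\le\rho(N)$. By symmetry, the cost is at most $2p_*\rho(N)$. ∎

### 4.3 Many Trials

**Lemma 4.2.** *Let $G$ be a distribution on $\mathbb Z$ and let $0<p\le1$. Consider independent trials with a common distribution within distance $\eta$ of $pG+(1-p)\bot$. Let $V_{n,m}$ be the distribution of the list of the first $n$ accepted values in $m$ trials, the list being shorter if fewer than $n$ accept. Then, for all integers $n,m\ge0$,*

$$\mathrm{SD}(V_{n,m},G^n)\le\frac{n\eta}{p}+\Pr[\mathbf{Bin}(m,p)<n].$$

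**Proof:** Write $d(n,m)$ for the left side and $\beta(n,m)$ for the binomial probability. We use induction on $m$, for all $n$ at once. If $n=0$, then $d(n,m)=0$. If $m=0<n$, then $\beta(n,m)=1$. So let $n,m\ge1$.

Replace the first trial by an independent draw from $pG+(1-p)\bot$. By processing, this costs at most $\eta$. The list now has distribution

$$p\,(G\times V_{n-1,m-1})+(1-p)\,V_{n,m-1}.$$

Compare this with $G^n=p\,(G\times G^{n-1})+(1-p)\,G^n$. Mixing and processing give the first line below, and the induction hypothesis gives the second:

$$
\begin{aligned}
d(n,m)&\le\eta+p\,d(n-1,m-1)+(1-p)\,d(n,m-1)\\
&\le\eta+\frac{(n-p)\eta}{p}+p\,\beta(n-1,m-1)+(1-p)\,\beta(n,m-1)\\
&=\frac{n\eta}{p}+\beta(n,m).
\end{aligned}
$$

The last line follows by conditioning a binomial variable on its first summand. ∎

### 4.4 The Error Bound

**Theorem 4.3.** *For every choice of the parameters in Section 3.1, the sampler run on independent uniform bits satisfies $\mathrm{SD}(\mathcal V,\mathcal N_{\mathbb Z}^n)\le\Delta$, where*

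$$\Delta=2ne^{-N^2/(2\sigma^2)}+\frac{n}{p_*}(\kappa+l+1)2^{-\mu}+\Pr[\mathbf{Bin}(m,p_*)<n].$$

*If $p'_*>0$, then $\Delta\le\delta_t+\delta_b+\delta_r$, so (2) holds.*

**Proof:** Apply Lemma 4.2 with $G=\mathcal N_{\mathbb Z}$, $p=p_*$, and the $\eta$ of Lemma 4.1. This gives $\mathrm{SD}(V_{n,m},\mathcal N_{\mathbb Z}^n)\le\Delta$. The conditional distribution of the sampler's output, given this list, is a randomized map that fixes every list of length $n$. It sends $V_{n,m}$ to $\mathcal V$ and fixes $\mathcal N_{\mathbb Z}^n$, so processing gives the first claim.

For the second claim, compare term by term. We have $\kappa+l+1\le2\kappa+l+2$ and $p_*\ge p'_*$, and $\Pr[\mathbf{Bin}(m,p)<n]$ is nonincreasing in $p$. ∎

## 5 PRIVACY

The usual passage from statistical distance to DP now recovers [12, Theorem 5.1], whose additional term is $2(1+e^\epsilon)(\delta_t+\delta_b+\delta_r)$.

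Let $h$ map datasets to $\mathbb Z^n$. Assume that the sampler always returns a vector in $\mathbb Z^n$, completing short lists by a rule that does not depend on the data. Define $L(D)=h(D)+X$ with $X\sim\mathcal N_{\mathbb Z}^n$, and $\widetilde L(D)=h(D)+Y$ with $Y\sim\mathcal V$.

**Theorem 5.1.** *In this setting, if $L$ is $(\epsilon,\delta)$-DP, then $\widetilde L$ is $(\epsilon,\ \delta+(1+e^\epsilon)\Delta)$-DP.*

**Proof:** By Theorem 4.3 and processing, the outputs of $L$ and $\widetilde L$ are within distance $\Delta$ on every dataset. For neighboring $D,D'$ and any set $S$,

$$
\begin{aligned}
\Pr[\widetilde L(D)\in S]&\le\Pr[L(D)\in S]+\Delta\\
&\le e^\epsilon\Pr[L(D')\in S]+\delta+\Delta\\
&\le e^\epsilon\Pr[\widetilde L(D')\in S]+\delta+(1+e^\epsilon)\Delta.\qquad∎
\end{aligned}
$$

## 6 RELATED WORK

The sampler and the three-term form of its error bound are due to Wei et al. [12]. They combine three earlier ideas: rejection from a discrete Laplace proposal, as in Canonne, Kamath, and Steinke [3]; the independent binary digits of a geometric variable, as used by Dwork et al. [6]; and the product of Bernoulli coins of Ducas et al. [5]. The exact-coin calculation in Lemma 4.1 is a condensed verification of these constructions and of the Laplace conversion in [12, Theorem 4.1]. We claim no new idea in that calculation. Wei et al. also give numerical lower bounds on $p_*$ and a gate count. Their main theorem uses neither, and we do not revisit them.

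Fu and Wang [7] extend the same division of errors to other secure samplers. Their later work [8] adapts the rejection sampler to a fixed-point grid. Keller et al. [9] give other finite-precision MPC samplers for DP noise.

Inexact rejection sampling has also been studied outside MPC. Koehler, Lee, and Risteski [10, Lemma F.2] and, more recently, the authors of [13, Lemma 10] bound the effect of an inexact proposal on one accepted sample. Like [12], they estimate a normalized quotient. Block and Polyanskiy [2] study the accuracy attainable with a limited number of proposals. Measuring the error of a whole trial, with rejection as an outcome, also appears in the analysis of a lattice sampler in [4, Lemma 44].

Our tools are classical. Replacing one input at a time is the hybrid argument, and conditioning on the first trial is first-step analysis. The factor $n/p$ is the mean waiting time for $n$ successes, and charging $\eta$ per expected trial is in the spirit of Wald's identity [11]. The closest analogue of our induction that we know is the method of error credits of Aguirre et al. [1]. It divides an error budget among random outcomes while preserving its mean, and it treats rejection samplers by induction. Our contribution is to apply such an induction against an untruncated ideal trial, so that truncation, rounding, and the limit on trials are all handled in one step.

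## 7 CONCLUSION

The main theorem of Wei et al. follows from a direct estimate for one trial and an induction on the number of trials. The proof covers the same sampler and all of its parameters. It replaces $2\kappa+l+2$ by the actual number of biased coins, $\kappa+l+1$, and it replaces $p'_*$ by $p_*$. Lemma 4.2 does not involve the Gaussian, so it applies to any integer-valued sampler that keeps the first $n$ accepted values from a fixed number of independent, identically distributed trials.
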